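# The price of choosing the fairness criterion after sampling in group distributionally robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic algorithms for group distributionally robust optimization save samples by querying the groups that matter for one fixed weighted ranking of the group losses. We ask how many samples are needed when the ranking is chosen after the data are collected. With $m$ groups, accuracy $\varepsilon$ and model complexity $d$, one ranking costs $\tilde\Theta((d+m)/\varepsilon^2)$ samples. For a family of rankings, $d$ is multiplied by a price $\kappa$, which we determine for three families. For the trade-off between worst-group and average loss, $\kappa\asymp\min\{m,\varepsilon^{-1/2}\}$. For all top-$k$ losses, $\kappa\asymp\min\{1/\varepsilon,\sqrt{\log(1+\varepsilon m)/\varepsilon}\}$, which is at most $\sqrt m$. For all weighted rankings there is a threshold at $\varepsilon\asymp1/\log m$. Below it, $\kappa=\tilde\Theta(m)$ and adaptive sampling is nearly useless. Above it, $\kappa=(1+\varepsilon\log m)^{\Theta(1/\varepsilon)}$.

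## 1 Introduction

A model that serves several groups is often trained by distributionally robust optimization (DRO). The usual objective is the loss of the worst group (Sagawa et al., 2020). Soma et al. (2022) proposed the more flexible *weighted ranking of group losses*, which sorts the losses and averages them with nonincreasing weights. Their algorithms, like those of Haghtalab et al. (2022), decide during training which group to sample next. As a result, the complexity of the model class and the number of groups add in the sample complexity instead of multiplying.

This saving has a side effect: the data set depends on the weights. Yet the weights are a policy choice, and one would like to see the available trade-offs before making it. Does the saving survive if the weights are chosen after sampling has ended?

**Contributions.** Let $\Theta$ be a convex set of diameter $D$, and let $\ell(\theta;z)$ be a convex $G$-Lipschitz loss with values in $[0,M]$. A query to group $i\in[m]$ returns a sample $z\sim P_i$. We scale the loss so that $M=1$, and put $d=G^2D^2$. Let $L(\theta)$ be the vector of group losses $L_i(\theta)=\mathbf E_{z\sim P_i}\ell(\theta;z)$.

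A *ranking* is a probability vector $\alpha$ with $\alpha_1\ge\dots\ge\alpha_m$. It defines the problem

$$\min_{\theta\in\Theta}F_\alpha(L(\theta)),\qquad F_\alpha(x)=\sum_{i=1}^m\alpha_ix_i^\downarrow=\max_{q\in Q_\alpha}\langle q,x\rangle, \tag{1}$$

where $x^\downarrow$ is $x$ sorted in nonincreasing order and $Q_\alpha$ is the permutahedron of $\alpha$.

Fix a family $\mathcal A$ of rankings. An algorithm makes at most $T$ adaptive queries and then outputs a map $\alpha\mapsto\hat\theta_\alpha$. On every instance and for each $\alpha\in\mathcal A$, the model $\hat\theta_\alpha$ must be $\varepsilon$-optimal for (1) with probability at least $2/3$. Let $T(\mathcal A)$ be the least $T$ for which this is possible. We call the coefficient of $d/\varepsilon^2$ in $T(\mathcal A)$ the *price* of $\mathcal A$.

**Table 1.** Prices, up to constant factors. Our upper bounds have the form $O((\kappa d+m\log^3m)/\varepsilon^2)$ and our lower bounds the form $\Omega((\kappa d+m)/\varepsilon^2)$.

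| family | upper bound from known tools | this paper |
|---|---|---|
| worst group vs. average | $\min\{m,1/\varepsilon\}$ | $\min\{m,\varepsilon^{-1/2}\}$ (Theorems 2, 5) |
| all top-$k$ losses | $\min\{m,\varepsilon^{-1}\log m\}$ | $\min\{1/\varepsilon,\sqrt{\log(1+\varepsilon m)/\varepsilon}\}$ (Theorems 3, 5) |
| all rankings | $m$ | $(1+\varepsilon\log m)^{\Theta(1/\varepsilon)}$ (Theorems 4, 5) |
| all rankings, $\varepsilon\le c/\log m$ | $m$ | between $m/\log^2m$ and $m$ (Theorems 4, 5) |
| all rankings, $\varepsilon\le c/\log^2m$ | $m$ | $m$ (Theorems 4, 5) |

Our results are as follows.

- We give algorithms for three families of rankings. The price of solving all $m$ top-$k$ problems is $O(\min\{\sqrt m,1/\varepsilon\})$. At constant accuracy, the price of solving all rankings is polylogarithmic in $m$.
- We prove lower bounds against all adaptive algorithms. They match the first two prices up to constants, and the third up to the constant in the exponent. In particular, learning the trade-off curve between worst-group and average loss takes $\Theta(d/\varepsilon^{5/2})$ samples when $m\ge\varepsilon^{-1/2}$ and $d$ is large.
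- We locate the accuracy at which the saving disappears. The price of all rankings is $m^{o(1)}$ if $\varepsilon\log m\to\infty$. If $\varepsilon\le c/\log m$, sampling all groups equally is optimal up to a factor $O(\log^2m)$.

The price matters when the model class is rich. If $d=O(1)$, every family in Table 1 costs $\tilde\Theta(m/\varepsilon^2)$.

### 1.1 Our techniques

**Algorithms.** We run several copies of stochastic no-regret dynamics in parallel. The copies share the samples that estimate group losses, so each extra copy costs about $d/\varepsilon^2$ queries. A copy does not solve one fixed ranking. Its $q$-player also chooses the ranking, and pays a penalty for that choice. With quadratic penalties, $O(\varepsilon^{-1/2})$ copies cover a line of rankings. This adapts the method of Dudley (1974) for approximating convex bodies by polytopes.

The top-$k$ family needs three more ideas. Large values of $k$ all share one uniform sample. A first stage finds the scales of $k$ at which the optimal value changes. For very large $m$, a single gradient descent run sweeps through all $k$ at a fixed target loss, and a mistake-bound argument controls its length.

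**Lower bound.** Needing many different models does not imply needing many samples, since all the models might be trained on the same data. We must make different rankings depend on different groups. This is awkward because rankings are symmetric in the groups, and because convexity lets an algorithm mix solutions.

We build a menu of loss vectors in which each ranking prefers its own entry, with a dual certificate that rules out mixing. Choosing an entry makes a private set of groups decisive, and that set holds an independent learning task of dimension about $d$.

### 1.2 Related work

For the worst-group loss, Soma et al. (2022) and Haghtalab et al. (2022) give the sample complexity $\tilde\Theta((d+m)/\varepsilon^2)$. For general permutahedra, Soma et al. bound the gap against a fixed saddle point. L. Zhang et al. (2023) bound the full optimality gap for one top-$k$ objective. Z. Zhang et al. (2023) and Peng (2023) treat VC classes, and Haghtalab et al. (2025) study the number of sampling rounds. These works fix the objective in advance.

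Multi-objective learning considers many objectives at once. Sampling every group equally suffices, at a cost of $\tilde O(md/\varepsilon^2)$ with $d$ the VC dimension (Cortes et al., 2020; Súkeník and Lampert, 2024). Wegel et al. (2025) show that this is optimal for the family of all linear scalarizations, even with adaptive sampling. Their argument uses the fact that this family contains each group's own loss, which is not a ranking.

A *portfolio* is a set of solutions containing a good one for every objective in a family. For multiplicative error $1+\varepsilon$, there are portfolios of size $O(\varepsilon^{-1}\log m)$ for top-$k$ norms (Goel and Meyerson, 2006) and $m^{O(1/\varepsilon)}$ for ordered norms (Chakrabarty and Swamy, 2018). Gupta et al. (2023) prove a lower bound of $m^{\Omega(1/\log\log m)}$ in the second case. These results do not involve sampling. The middle column of Table 1 takes the better of equal sampling and one separate solve for each point of a net of objectives.

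The exponent $1/2$ for approximating a convex curve is classical (Dudley, 1974; Rote, 1992). Our Lemma 4 refines the rounding arguments used for portfolios. We know of no earlier sample lower bound for a family of rankings that exceeds the bound for a single ranking.

**Notations.** We write $\Delta_m$ for the probability simplex, $\mathbf e_i$ for a unit vector, and $\mathbf 1_{[k]}$ for the indicator of the first $k$ coordinates. Let $\mathbf u_k=\mathbf 1_{[k]}/k$ and $\mathrm{top}_k=F_{\mathbf u_k}$. For $S\subseteq[m]$, let $q(S)=\sum_{i\in S}q_i$. The letters $c,C$ denote positive universal constants. Throughout, $m\ge2$, $d\ge1$, and $\varepsilon$ is below a small universal constant.

## 2 Examples of ranking families

**The trade-off curve.** Worst-group and average performance are often reported side by side. The rankings between them form the family

$$\mathcal A_{\rm mix}=\{\beta\mathbf e_1+(1-\beta)\mathbf u_m:\ \beta\in[0,1]\}.$$

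**The top-$k$ path.** Averaging the $k$ worst groups limits the influence of outlier groups. If their number is not known in advance, one needs the whole family

$$\mathcal A_{\rm top}=\{\mathbf u_1,\dots,\mathbf u_m\}.$$

**All weighted rankings.** Let $\mathcal A_{\rm all}$ be the set of all rankings. With $\alpha_{m+1}=0$, we have $\alpha=\sum_kk(\alpha_k-\alpha_{k+1})\mathbf u_k$. So every $F_\alpha$ is a convex combination of the functions $\mathrm{top}_k$. Even so, this family can be much more expensive than $\mathcal A_{\rm top}$.

## 3 Algorithms

Section 3.1 gives a generic algorithm, and Sections 3.2 and 3.3 apply it to the three families. The proofs are in Appendix B.

### 3.1 Algorithm for the general case

**Assumption 1.** The set $\Theta$ is compact and convex, lies in a Euclidean space of any dimension, and has diameter at most $D$. Each $\ell(\cdot;z)$ is convex, differentiable, $G$-Lipschitz and $[0,1]$-valued. The algorithm may evaluate it and its gradient for any sample $z$ that it has drawn.

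A *tilted ranking* consists of a nonempty compact set $\mathcal B$ of rankings and a continuous penalty $\psi:\mathcal B\to\mathbb R$. We identify it with the function

$$f(x)=\max_{\alpha\in\mathcal B}\ F_\alpha(x)-\psi(\alpha).$$

Each tilted ranking has a $q$-player, described in Appendix A. The $\theta$-player is online gradient descent (OGD) with step size $\varepsilon/G^2$.

> **Algorithm 1** (parallel dynamics).
>
> *Input:* tilted rankings $f_1,\dots,f_N$ and a failure probability $\delta\le1/2$.
>
> 1. Put $R=\lceil C\varepsilon^{-2}\log(mN/\delta)\rceil$ and $B=\lceil d/(\varepsilon^2R)\rceil$. For each $j$, start one OGD run and one $q$-player.
> 2. For $t=1,\dots,R$:
>    - For each $j$, get $q_t^j$ from its $q$-player. Make $B$ OGD steps, each on a new sample drawn as $i\sim q_t^j$, $z\sim P_i$.
>    - Draw one shared sample $z_{t,i}\sim P_i$ from each group.
>    - For each $j$, give its $q$-player the vector whose $i$th entry is the average of $\ell(\theta;z_{t,i})$ over the $B$ iterates of run $j$ in this round.
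> 3. Return the average $\hat\theta^j$ of all iterates of run $j$, for each $j$.

**Theorem 1.** *Algorithm 1 makes $O((Nd+(m+N)\log(mN/\delta))/\varepsilon^2)$ queries. With probability at least $1-\delta$, for every $j$,*

$$f_j(L(\hat\theta^j))\le\min_\theta f_j(L(\theta))+5\varepsilon. \tag{2}$$

*Moreover, for $1\le\rho\le m$ there is a nonadaptive sample of size $O((\rho d+m\log(m/\delta))/\varepsilon^2)$ with the following property. For each tilted ranking whose rankings all satisfy $\alpha_1\le\rho/m$, one can achieve (2) from this sample with probability at least $1-\delta$.*

The case $N=1$ shows that any single ranking costs $O((d+m\log m)/\varepsilon^2)$. The case $\rho=m$ shows that every family has price $O(m)$.

**Touching.** We say that $f$ *touches* a pair $(\alpha,x)$ if $\alpha\in\mathcal B$ and $f(x)\le F_\alpha(x)-\psi(\alpha)+2\varepsilon$. Suppose that $\theta^*$ is optimal for $\alpha$ and that $f$ touches $(\alpha,L(\theta^*))$. Then any $\hat\theta$ satisfying (2) for $f$ has

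$$F_\alpha(L(\hat\theta))-\psi(\alpha)\le f(L(\hat\theta))\le f(L(\theta^*))+5\varepsilon\le F_\alpha(L(\theta^*))-\psi(\alpha)+7\varepsilon .$$

So $\hat\theta$ is $7\varepsilon$-optimal for $\alpha$.

**Selection.** Given a list of $N$ models, $O(\varepsilon^{-2}\log(mN))$ new samples per group estimate all their group losses within $\varepsilon$, with probability $0.99$. For every $\alpha$ we can then pick a model within $2\varepsilon$ of the best in the list. It therefore suffices to produce a list that contains an $O(\varepsilon)$-optimal model for each $\alpha$, and to rescale $\varepsilon$.

### 3.2 Algorithms for the trade-off curve and the top-$k$ path

Define

$$\kappa_{\rm mix}=\min\{m,\varepsilon^{-1/2}\},\qquad \kappa_{\rm top}=\min\Big\{\frac1\varepsilon,\ \sqrt{\frac{\log(1+\varepsilon m)}{\varepsilon}}\Big\}.$$

**Theorem 2.** $T(\mathcal A_{\rm mix})=O\big((\kappa_{\rm mix}d+m\log m)/\varepsilon^2\big)$.

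**Theorem 3.** $T(\mathcal A_{\rm top})=O\big((\kappa_{\rm top}d+m\log^3m)/\varepsilon^2\big)$. *If $\log(1+\varepsilon m)\le1/\varepsilon$, then $\log^3m$ can be replaced by $\log m$.*

As $m$ grows, $\kappa_{\rm top}$ is first of order $\sqrt m$, then of order $\sqrt{\log(\varepsilon m)/\varepsilon}$, and finally equal to $1/\varepsilon$. Algorithm 1 handles the first two regimes. The last uses the following procedure, once for each of about $1/\varepsilon$ target losses $\lambda$.

> **Algorithm 2** (sweep at level $\lambda$).
>
> *Input:* a grid $\mathcal K\subseteq[m]$, integers $R,B,W$, and a table of independent samples $z_{k,t,i}\sim P_i$ for $k\in\mathcal K$, $t\in[R]$, $i\in[m]$.
>
> 1. Start one OGD run, which is never restarted. A *block* is $B$ consecutive steps of this run. Halt once $W$ blocks have been used.
> 2. For $k\in\mathcal K$ in decreasing order, perform *phase* $k$:
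>    - Start a new $q$-player for $\mathrm{top}_k$.
>    - For $t=1,\dots,R$, get $q_t$ and run blocks on new samples $i\sim q_t$, $z\sim P_i$, until one block has average observed loss at most $\lambda+2\varepsilon$. *Accept* this block. Give the $q$-player the vector whose $i$th entry is the average of $\ell(\theta;z_{k,t,i})$ over the iterates of the accepted block.
>    - Output the average of the iterates in the $R$ accepted blocks.

### 3.3 Algorithm for all weighted rankings

Here we use the penalties $\psi(\alpha)=F_\alpha(y)$, where $y$ runs over a net of sorted loss vectors.

**Theorem 4.**

$$T(\mathcal A_{\rm all})=O\Big(\big(\min\{m,(1+\varepsilon\log m)^{C/\varepsilon}\}\,d+m\log m\big)\big/\varepsilon^2\Big).$$

## 4 Lower bounds for ranking families

**Theorem 5.** *We have $T(\mathcal A)=\Omega((\kappa d+m)/\varepsilon^2)$ in each of the following cases.*

1. *$\mathcal A=\mathcal A_{\rm mix}$ and $\kappa=\kappa_{\rm mix}$.*
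2. *$\mathcal A=\mathcal A_{\rm top}$ and $\kappa=\kappa_{\rm top}$.*
3. *$\mathcal A=\mathcal A_{\rm all}$ and $\kappa=(1+\varepsilon\log m)^{c/\varepsilon}$.*
4. *$\mathcal A=\mathcal A_{\rm all}$, $\varepsilon\le c/\log m$ and $\kappa=m/\log^2m$.*
5. *$\mathcal A=\mathcal A_{\rm all}$, $\varepsilon\le c/\log^2m$ and $\kappa=m$.*

*The hard instances have affine losses.*

**Proof outline.** The model has two parts. The first is a distribution over $N$ menu entries, and the second is a vector $w$ in a cube of dimension about $d$. Entry $a$ owns a set $S_a$ of groups, whose samples are noisy bits of a hidden vector $\sigma^a$.

Under the $a$th ranking, entry $a$ is the best choice and the groups in $S_a$ carry weight about $\mu$. A nearly optimal model must then have $w$ close to $\sigma^a$. This takes $\Omega(\mu^2d/\varepsilon^2)$ queries to $S_a$. The sets are disjoint and the ranking is unknown during sampling, so these costs add up.

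It remains to build large menus. We use the quadratic scoring rule for $\mathcal A_{\rm mix}$, tangent lines of a concave curve for $\mathcal A_{\rm top}$, and error-correcting codes for $\mathcal A_{\rm all}$. Appendix C has the details.

**Finite hypothesis classes.** The results also hold for randomized predictors over a finite class $\mathcal H$, with $d=\log|\mathcal H|\ge2\log m$. The upper bounds use OGD only through inequality (3) below, which Hedge satisfies with this $d$. In the lower bounds, the losses are affine and $\Theta$ is the convex hull of at most $m2^{d/2}\le e^d$ points, which serve as $\mathcal H$.

## 5 Conclusion

Postponing the choice of fairness criterion has a cost that depends strongly on the family of criteria. The top-$k$ path never has price above order $\sqrt m$. The trade-off curve reaches price $m$ only at accuracy $m^{-2}$. The family of all rankings comes within logarithms of price $m$ already at accuracy $c/\log m$.

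Three gaps remain: the logarithms in the additive term, the constant in the exponent for $\mathcal A_{\rm all}$, and a factor $\log^2m$ for that family when $\varepsilon$ lies between $1/\log^2m$ and $1/\log m$.

## Appendix A. Preliminaries of online learning

We use two standard regret bounds (Zinkevich, 2003; Shalev-Shwartz, 2012). Both hold for every input sequence.

First, OGD with step size $\varepsilon/G^2$ satisfies, for all $n$ and all $\theta^*\in\Theta$,

$$\sum_{s=1}^n\big(\ell(\theta_s;z_s)-\ell(\theta^*;z_s)\big)\le\frac d{2\varepsilon}+\frac{\varepsilon n}2. \tag{3}$$

Second, on any compact convex subset of $\Delta_r$, follow-the-regularized-leader with the entropy regularizer has regret at most $2\sqrt{R\log r}$ against $R$ gain vectors in $[0,1]^r$.

Let $f$ be a tilted ranking. Shift $\psi$ so that its minimum is $0$, and delete the rankings with $\psi>1$. On $[0,1]^m$ this changes $f$ only by a constant. Let $Z\subseteq\Delta_m\times[0,1]$ be the closed convex hull of the pairs $(q,\psi(\alpha))$ with $\alpha\in\mathcal B$ and $q\in Q_\alpha$. Then $f(x)=\max_{(q,\psi)\in Z}\langle q,x\rangle-\psi$.

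**Lemma 1 (the $q$-player).** *Let $R\ge C\varepsilon^{-2}\log(m/\delta)$. In each of $R$ rounds, a player picks $(q_t,\psi_t)\in Z$. Then a vector $x_t\in[0,1]^m$ is generated, possibly depending on $q_t$ and the past. Finally, the player sees $\hat x_t\in[0,1]^m$ with conditional mean $x_t$. There is a strategy such that, with probability at least $1-\delta$,*

$$f\Big(\frac1R\sum_tx_t\Big)\le\frac1R\sum_t\big(\langle q_t,x_t\rangle-\psi_t\big)+3\varepsilon .$$

*Proof.* Embed $Z$ in $\Delta_{m+2}$ by $(q,\psi)\mapsto\frac12(q,\psi,1-\psi)$, and use the gain vectors $(\hat x_t,0,1)$. The gain of $(q,\psi)$ is $\frac12(\langle q,\hat x_t\rangle-\psi+1)$. The second regret bound then gives the claim with $\hat x_t$ in place of $x_t$ and with error $4\sqrt{\log(m+2)/R}\le\varepsilon$.

By Azuma's inequality, with probability at least $1-\delta$, the averages of $\langle q_t,\hat x_t-x_t\rangle$ and of every coordinate of $\hat x_t-x_t$ are at most $\varepsilon$ in absolute value. Since $f$ is $1$-Lipschitz in the sup norm, the claim follows. ∎

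## Appendix B. Omitted proofs in Section 3

Unless stated otherwise, Theorem 1 is used with $\delta=1/100$.

### B.1 Proof of Theorem 1

The number of queries is $mR+NRB\le(m+N)R+Nd/\varepsilon^2$.

Fix $j$, drop it from the notation, and let $\theta^*$ minimize $f(L(\theta))$. Let $x_t$ be the average of $L$ over the iterates of round $t$. The shared samples of round $t$ are independent of these iterates, so Lemma 1 applies.

Since $RB\ge d/\varepsilon^2$, the average regret in (3) is at most $\varepsilon$. Each OGD sample has the law $\sum_iq_{t,i}P_i$ given the past. So Azuma's inequality over the $RB\ge R$ steps gives

$$\frac1R\sum_t\langle q_t,x_t\rangle\le\frac1R\sum_t\langle q_t,L(\theta^*)\rangle+2\varepsilon$$

with probability at least $1-\delta/(2N)$. Also, $\langle q_t,L(\theta^*)\rangle-\psi_t\le f(L(\theta^*))$ for every $t$.

By convexity, $L(\hat\theta)\le\frac1R\sum_tx_t$ coordinatewise, and $f$ is monotone. Lemma 1 with failure probability $\delta/(2N)$ and a union bound over $j$ now give (2).

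For the second claim, take $N=1$. Draw in advance the $mR$ shared samples, together with a stream of $\lceil2\rho RB\rceil$ pairs $(i,z)$ with $i$ uniform and $z\sim P_i$. When OGD needs a sample, read pairs from the stream and keep each with probability $mq_{t,i}/\rho\le1$.

Given the past, a pair is kept with probability exactly $1/\rho$, and a kept pair has $i\sim q_t$. By a Chernoff bound, the stream runs out with probability at most $e^{-RB/4}$. Adjusting $C$ makes the total failure probability at most $\delta$. The sample size is $O(\rho d/\varepsilon^2+mR)$. ∎

### B.2 Proof of Theorem 2

**Lemma 2.** *Let $(\alpha^\beta)_{\beta\in I}$ be distinct rankings depending continuously on $\beta$ in a compact set $I\subseteq[0,1]$, and let $\bar g>0$. There are $O(1+\sqrt{\bar g/\varepsilon})$ tilted rankings with the following property. Suppose that $x$, $\beta\in I$ and $g\in[0,\bar g]$ satisfy*

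$$F_{\alpha^{\beta'}}(x)\le F_{\alpha^\beta}(x)+g(\beta'-\beta)\qquad\text{for all }\beta'\in I. \tag{4}$$

*Then one of the tilted rankings touches $(\alpha^\beta,x)$.*

*Proof.* Use the penalties $\psi_\zeta(\alpha^\beta)=\frac{\bar g}2(\beta-\zeta)^2$, where $\zeta$ runs over a grid of $[-1,1]$ with mesh at most $\sqrt{\varepsilon/\bar g}$. Choose $\zeta$ nearest to $\beta-g/\bar g$. When $\beta$ is replaced by $\beta+t\in I$, the quantity $F_{\alpha^\beta}(x)-\psi_\zeta(\alpha^\beta)$ increases by at most

$$\big(g-\bar g(\beta-\zeta)\big)t-\frac{\bar g}2t^2\le\frac{\bar g}2\Big(\frac g{\bar g}-\beta+\zeta\Big)^2\le\frac\varepsilon2 .\qquad∎$$

For $\mathcal A_{\rm mix}$, (4) holds with $g=\mathrm{top}_1(x)-\mathrm{top}_m(x)\in[0,1]$. So $N=O(\varepsilon^{-1/2})$ tilted rankings touch all pairs. If $N\le m$, run Algorithm 1 on them. Otherwise, use the nonadaptive sample with $\rho=m$. ∎

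### B.3 Proof of Theorem 3

Let $v(k)=\min_\theta\mathrm{top}_k(L(\theta))$, which is nonincreasing in $k$. Note that $\sqrt{\min\{m,1/\varepsilon\}/2}\le\kappa_{\rm top}\le\sqrt m$.

**Case 1: $\log(1+\varepsilon m)\le1/\varepsilon$.** Put $s=\lceil\sqrt{\min\{m,1/\varepsilon\}}\rceil=O(\kappa_{\rm top})$. Solve the problems with $k<s$ by Algorithm 1. Solve all problems with $k\ge m/s$ from one nonadaptive sample with $\rho=s$ and $\delta=1/(100m)$.

If some $k$ remains, then $m>s^2$, and so $s\ge\varepsilon^{-1/2}\ge4$. Put $K_b=2^bs$ and

$$b_0=\lceil\log_2(m/s^2)\rceil=O(\log(1+\varepsilon m)).$$

The intervals $[K_b,K_{b+1}]$ with $0\le b<b_0$ cover the remaining values of $k$, and $K_{b_0+1}\le m$. By the case assumption, $b_0=O(1/\varepsilon)$ and $b_0=O(\kappa_{\rm top})$.

In a first stage, run Algorithm 1 for $k=K_0,\dots,K_{b_0+1}$ and evaluate the results on new samples. This gives $\hat v_b\in[0,1]$ with $|\hat v_b-v(K_b)|\le6\varepsilon$. Set

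$$\bar g_b=4(\hat v_b-\hat v_{b+2})+49\varepsilon .$$

These numbers are positive unless the first stage failed, in which case we may stop. Their sum over $b<b_0$ is at most $8+49\varepsilon b_0=O(1)$.

Fix $k\in[K_b,K_{b+1}]$. Let $x$ be the loss vector of an optimal model for $k$, and put $h=\mathrm{top}_k(x)-x_k^\downarrow\ge0$. The usual hinge bound (Ogryczak and Tamir, 2003) gives, for every $k'$,

$$\mathrm{top}_{k'}(x)\le x_k^\downarrow+\frac1{k'}\sum_i(x_i-x_k^\downarrow)_+=\mathrm{top}_k(x)+h\Big(\frac k{k'}-1\Big). \tag{5}$$

Taking $k'=K_{b+2}\ge2k$ shows that $v(K_{b+2})\le v(K_b)-h/2$.

Now parametrize the rankings $\mathbf u_{k'}$ with $k'\in[K_b,K_{b+1}]$ by $\beta'=K_b/k'$. Then (5) is (4) with

$$g=hk/K_b\le2h\le4\big(v(K_b)-v(K_{b+2})\big)\le\bar g_b.$$

By Lemma 2 and the Cauchy–Schwarz inequality, all the required pairs are touched by

$$\sum_{b<b_0}O\big(1+\sqrt{\bar g_b/\varepsilon}\big)=O\big(b_0+\sqrt{b_0/\varepsilon}\big)=O(\kappa_{\rm top})$$

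tilted rankings. Run Algorithm 1 on them in a second stage. Every call has $N=O(\sqrt m)$, so the total is $O((\kappa_{\rm top}d+m\log m)/\varepsilon^2)$ queries.

**Case 2: $\log(1+\varepsilon m)>1/\varepsilon$.** Now $\kappa_{\rm top}=1/\varepsilon\le\log m$. Let $\mathcal K$ consist of the numbers $\min\{m,\lfloor(1+\varepsilon)^j\rfloor\}$ for $j\ge0$, so that $|\mathcal K|=O(\varepsilon^{-1}\log m)$. Put

$$R=\lceil C\varepsilon^{-2}\log m\rceil,\qquad B=\lceil C\varepsilon^{-2}\log(dm)\rceil,$$

and let $W$ be the least integer greater than $d/(\varepsilon^2B)+4R|\mathcal K|/\varepsilon$. Run Algorithm 2 for each level $\lambda\in\{\varepsilon,2\varepsilon,\dots,\lceil1/\varepsilon\rceil\varepsilon\}$, always with the same table.

Call $\lambda$ feasible if $v(k)\le\lambda$ for some $k\in\mathcal K$. In that case let $k_\lambda$ be the least such $k$, and let $\theta_\lambda$ be optimal for $k_\lambda$.

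The total number of blocks is polynomial in $dm$. The sweeps do not interact, and each reads every table entry at most once. So by Azuma's inequality and Lemma 1, the following hold with probability $0.99$ in every sweep with a feasible level.

- In each block, the average observed loss is within $\varepsilon$ of the average of $\langle q_t,L(\theta)\rangle$ over its iterates.
- In each block, the average of $\ell(\theta_\lambda;z)$ is at most $\langle q_t,L(\theta_\lambda)\rangle+\varepsilon$.
- The conclusion of Lemma 1 holds for each completed phase, where $x_t$ is the average of $L$ over the $t$th accepted block.

We claim that phase $k_\lambda$ is completed. In phases $k\ge k_\lambda$ we have $\langle q_t,L(\theta_\lambda)\rangle\le\mathrm{top}_k(L(\theta_\lambda))\le\lambda$. So each rejected block adds at least $\varepsilon B$ to the regret against $\theta_\lambda$, and each accepted block adds at least $-B$.

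Suppose that these phases use $w_+$ accepted and $w_-$ rejected blocks. They come first in the run, so (3) gives

$$\varepsilon Bw_--Bw_+\le\frac d{2\varepsilon}+\frac{\varepsilon B}2(w_++w_-).$$

Rearranging, $w_++w_-\le d/(\varepsilon^2B)+4w_+/\varepsilon$. Since $w_+\le R|\mathcal K|$, this is less than $W$, which proves the claim.

Accepted blocks have $\langle q_t,x_t\rangle\le\lambda+3\varepsilon$. By Lemma 1 and convexity, the output $\hat\theta_\lambda$ of phase $k_\lambda$ satisfies $\mathrm{top}_{k_\lambda}(L(\hat\theta_\lambda))\le\lambda+6\varepsilon$.

Given any $k$, choose $k'\in\mathcal K$ with $k\le k'\le(1+\varepsilon)k$, and let $\lambda$ be the least level with $\lambda\ge v(k')$. Then $k_\lambda\le k'$ and $\lambda\le v(k)+\varepsilon$. Therefore

$$\mathrm{top}_k(L(\hat\theta_\lambda))\le\mathrm{top}_{k'}(L(\hat\theta_\lambda))+\varepsilon\le\lambda+7\varepsilon\le v(k)+8\varepsilon .$$

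The table costs $mR|\mathcal K|=O(m\log^3m/\varepsilon^2)$ queries. The blocks cost

$$O(WB/\varepsilon)=O\big(d/\varepsilon^3+\varepsilon^{-2}\log(dm)\log^7m\big)$$

queries, and $\log(dm)\log^7m=O(d+m)$. ∎

### B.4 Proof of Theorem 4

**Lemma 3.** *Suppose that $|\mathrm{top}_k(x)-\mathrm{top}_k(y)|\le\varepsilon$ for all $k$. Then the tilted ranking with $\mathcal B=\mathcal A_{\rm all}$ and $\psi(\alpha)=F_\alpha(y)$ touches $(\alpha,x)$ for every $\alpha$.*

*Proof.* Each $F_\alpha$ is a convex combination of the functions $\mathrm{top}_k$. So $F_\alpha(x)-\psi(\alpha)\in[-\varepsilon,\varepsilon]$ for all $\alpha$. ∎

**Lemma 4.** *Let $r=\lceil2/\varepsilon\rceil$ and $s=\lfloor\log_2m\rfloor+2$. There is a set of at most $(4e(1+s/r))^r$ vectors that contains such a $y$ for every $x\in[0,1]^m$.*

*Proof.* Sort $x$ and round its entries up to multiples of $1/r$. The result is $\frac1r\sum_{j=1}^r\mathbf 1_{[n_j]}$ for some integers $0\le n_j\le m$. Its $\mathrm{top}_k$ value is $\frac1r\sum_j\min\{1,n_j/k\}$, which exceeds $\mathrm{top}_k(x)$ by at most $1/r$.

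Divide the $n_j$ among the $s$ classes $\{0\}$ and $[2^b,2^{b+1})$. If class $b$ contains $r_b$ of them, round each down to the grid

$$\{\lceil2^b+i2^b/r_b\rceil:\ 0\le i<r_b\}.$$

The sum of the members of class $b$ falls by at most $2^b$. Only classes with $2^b<k$ affect $\mathrm{top}_k$, so its value falls by at most $\frac1r\sum_{2^b<k}2^b/k\le2/r$. Let $y$ be the resulting vector. The two errors have opposite signs, so $y$ is as required.

There are at most $\binom{r+s}r\le(e(1+s/r))^r$ choices of class sizes. Given the sizes, there are at most $\prod_{b:r_b>0}\binom{2r_b-1}{r_b}\le4^r$ rounded multisets. ∎

If $\varepsilon\log m\ge1$, the net has size $N\le(1+\varepsilon\log m)^{C/\varepsilon}$. If also $N\le m$, run Algorithm 1 on the corresponding tilted rankings. In all other cases use the nonadaptive sample with $\rho=m$. This proves the theorem, because $(1+\varepsilon\log m)^{2/\varepsilon}\ge m$ when $\varepsilon\log m<1$. ∎

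## Appendix C. Omitted proofs in Section 4

### C.1 From menus to lower bounds

All three families contain $\mathbf e_1$, so they inherit the bound $T=\Omega(m/\varepsilon^2)$ for the worst-group loss. To see that it holds under our success criterion, we use Appendix C of Soma et al. (2022).

For $\delta<1/4$ and any algorithm, they construct two instances on $[0,1]$ with affine $\delta$-Lipschitz losses in $[0,2]$. No point has gap below $\delta/4$ on both, and the two transcripts have KL divergence at most $8\delta^2T/(m-1)$. Halve the losses and take $\delta=9\varepsilon$. Success on both instances forces total variation at least $1/3$, and Pinsker's inequality gives the bound.

Put $\tau=192\varepsilon$. A *menu* of size $N$ and weight $\mu\ge96\varepsilon$ consists of the following data for each $a\in[N]$: a ranking $\alpha^a\in\mathcal A$, a vector $y^a\in[0,1]^m$, a point $q^a\in Q_{\alpha^a}$, and a set $S_a\subseteq[m]$. The sets are disjoint, with union $S$, and the following conditions hold.

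- **(M1)** $\langle q^a,y^a\rangle=F_{\alpha^a}(y^a)$.
- **(M2)** $\mu\le q^a(S_a)\le4\mu$ and $q^a(S\setminus S_a)\le\mu/16$.
- **(M3)** $\langle q^a,y^b\rangle\ge\langle q^a,y^a\rangle+\tau$ for all $b\ne a$.
- **(M4)** Either $N^2\le m$, or the merged vectors $y^a$ have pairwise Euclidean distances at most $2$. Here *merging* keeps one coordinate from each class of coordinates that agree in every $y^a$.

**Lemma 5.** *If $\mathbf e_1\in\mathcal A$ and $\mathcal A$ has such a menu, then $T(\mathcal A)=\Omega((N\mu^2d+m)/\varepsilon^2)$.*

*Proof.* If $d<12m/N$, the bound $\Omega(m/\varepsilon^2)$ suffices. So assume $d\ge12m/N$. Put $n=\lfloor d/2\rfloor$ and $\gamma=48\varepsilon/\mu\le1/2$.

*The instance.* There are points $p^a$ with $\|p^a-p^b\|^2\le4m/N$, and linear functionals $\phi_i$ of norm at most $1$, such that $\phi_i(p^a)=y_i^a$. In the first case of (M4), take $p^a=\sqrt N\mathbf e_a$ and $\phi_i=(y_i^a)_a/\sqrt N$. In the second case, take the merged vectors and coordinate functionals. Let

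$$\Theta=\Big\{(p,\pi,w):\ \pi\in\Delta_N,\ p=\sum_a\pi_ap^a,\ w\in[0,1]^n\Big\}.$$

Its squared diameter is at most $4m/N+2+n\le d$.

Draw hidden vectors $\sigma^1,\dots,\sigma^N\in\{0,1\}^n$ independently and uniformly. A sample from a group $i\notin S$ is just the index $i$. A sample from $i\in S_b$ is a triple $(i,j,\xi)$, where $j\in[n]$ is uniform and the bit $\xi$ equals $\sigma_j^b$ with probability $(1+\gamma)/2$. Define

$$\tilde\ell=\begin{cases}\phi_i(p)&\text{if }i\notin S,\\ \phi_i(p)+\gamma(\pi_b-1)+|w_j-\xi|-\frac{1-\gamma}2&\text{if }i\in S_b.\end{cases}$$

This function is affine on $\Theta$, is $\sqrt3$-Lipschitz, and takes values in $[-1,2]$. So $\ell=(1+\tilde\ell)/3$ satisfies Assumption 1 with $G=1$ and $D=\sqrt d$. Rescaling $\theta$ gives any other $G,D$ with the same product.

Write $\mathrm{err}_b(w)=\|w-\sigma^b\|_1/n$. The expected losses under $\tilde\ell$ are

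$$\tilde L=\sum_b\pi_by^b+\gamma\sum_b\big(\pi_b+\mathrm{err}_b(w)-1\big)\mathbf 1_{S_b}.$$

*A good model reveals $\sigma^a$.* Put $V_a=\langle q^a,y^a\rangle$. At $\pi=\mathbf e_a$ and $w=\sigma^a$ we have $\tilde L\le y^a$. By (M1), the optimal value for $\alpha^a$ is therefore at most $V_a$.

At any point of $\Theta$, (M2), (M3) and $\tau=4\mu\gamma$ give

$$\begin{aligned}F_{\alpha^a}(\tilde L)\ge\langle q^a,\tilde L\rangle&\ge V_a+\big(\tau-\gamma q^a(S_a)\big)(1-\pi_a)+\gamma q^a(S_a)\,\mathrm{err}_a(w)-\frac{\gamma\mu}{16}\\&\ge V_a+\gamma\mu\Big(\mathrm{err}_a(w)-\frac1{16}\Big).\end{aligned}$$

A model that is $\varepsilon$-optimal for $\ell$ has gap at most $3\varepsilon=\gamma\mu/16$ for $\tilde\ell$. So it has $\mathrm{err}_a(w)\le1/8$.

Let $\hat w^a$ be the $w$-part of the output for $\alpha^a$. A successful algorithm then satisfies

$$\mathbf E\,\mathrm{err}_a(\hat w^a)\le\frac23\cdot\frac18+\frac13=\frac5{12}.$$

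*Information.* We use Assouad's method (Yu, 1997). Let $T_a$ be the number of queries to groups in $S_a$. Flipping $\sigma_j^a$ changes only the answers to these queries. Each such query contributes KL divergence $\frac\gamma n\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2/n$.

By the chain rule and Pinsker's inequality, the two transcripts are at total variation distance at most $\sqrt{3\gamma^2\mathbf E_\sigma T_a/(2n)}$. The expected errors in coordinate $j$ under the two instances sum to at least one minus this distance. Averaging over $\sigma$ and $j$, and applying Jensen's inequality, gives

$$\mathbf E\,\mathrm{err}_a(\hat w^a)\ge\frac12\Big(1-\sqrt{\frac{3\gamma^2\,\mathbf ET_a}{2n}}\Big).$$

Hence $\mathbf ET_a\ge n/(54\gamma^2)$ for every $a$. The sampling process does not depend on $a$ and the sets $S_a$ are disjoint. So $T\ge Nn/(54\gamma^2)=\Omega(N\mu^2d/\varepsilon^2)$. ∎

The choice $N=1$, $\alpha^1=q^1=\mathbf e_1$, $y^1=0$, $S_1=\{1\}$ is a menu of weight $1/4$. It proves Theorem 5 for bounded $m$, so from now on we assume that $m$ is large. All menus below have $\mu=1/4$, except the one for part 4.

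### C.2 Proof of Theorem 5, part 1

Let $N=\lfloor\min\{m/64,(8\tau)^{-1/2}\}\rfloor$, $S_a=\{a\}$ and $r_a=\frac12+\frac a{2N}$. Define $\beta_a\in[1/4,1]$ by $\beta_a+(1-\beta_a)N/m=r_a$, and put

$$\alpha^a=\beta_a\mathbf e_1+(1-\beta_a)\mathbf u_m,\qquad q^a=\beta_a\mathbf e_a+(1-\beta_a)\mathbf u_m .$$

Let $y^a$ equal $\frac12+\frac12(1-r_a)^2$ on $[N]$ and $\frac12r_a^2$ elsewhere.

The first value is the larger, so (M1) holds. Condition (M2) follows from $N/m\le1/64$. There are only two merged coordinates, which gives (M4).

Since $q^a([N])=r_a$, we have $\langle q^a,y^b\rangle=r_a-r_ar_b+\frac12r_b^2$. Thus, for $b\ne a$,

$$\langle q^a,y^b-y^a\rangle=\tfrac12(r_a-r_b)^2\ge\frac1{8N^2}\ge\tau .$$

This is (M3), and $N=\Omega(\kappa_{\rm mix})$. ∎

### C.3 Proof of Theorem 5, part 2

Take positive integers $s,\Lambda$ with

$$3s^22^\Lambda\le m,\qquad216\,\tau s^2\Lambda\le1. \tag{6}$$

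Let $n_1<\dots<n_N$ be the $N=s\Lambda$ numbers $2^b(s+j)$ with $0\le b<\Lambda$ and $0\le j<s$. Consecutive ratios are at least $1+1/(2s)\ge e^{1/(3s)}$, and $n_N/n_1\le2^\Lambda$.

We have $n_N+\sum_an_a\le3s^22^\Lambda\le m$. So we can choose disjoint sets $S_a\subseteq[m]\setminus[n_N]$ with $|S_a|=n_a$. Let $\alpha^a=\mathbf u_{2n_a}$, and let $q^a$ be uniform on $[n_a]\cup S_a$.

To define $y^a$, start with the constant vector of value

$$\lambda_a=\frac1{8\Lambda}\log\frac{n_N}{n_a}\le\frac18 .$$

Then add a total mass of $n_a/(4\Lambda)$ to the coordinates $1,2,\dots$ in order, filling each by $3/4$ before moving to the next.

The added mass lies inside $[n_a]$, so (M1) holds. Condition (M2) is immediate, and (6) gives $N^2\le m$. With $\rho=n_b/n_a$, we have

$$\langle q^a,y^b\rangle=\lambda_b+\min\Big\{\frac\rho{8\Lambda},\frac38\Big\},\qquad\langle q^a,y^a\rangle=\lambda_a+\frac1{8\Lambda}\le\frac14 .$$

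Let $b\ne a$. If the minimum equals $3/8$, the difference of these two values is at least $1/8\ge\tau$. Otherwise the difference is

$$\frac{\rho-1-\log\rho}{8\Lambda}\ge\frac1{8\Lambda}\cdot\frac13\Big(\frac1{3s}\Big)^2\ge\tau .$$

Here we used that $e^t-1-t\ge h^2/3$ whenever $|t|\ge h$ and $0<h\le1$. This proves (M3).

It remains to choose $s$ and $\Lambda$. Put $A=1/(216\tau)\ge1$. If $m\le6A$, take $\Lambda=1$ and $s=\lfloor\sqrt{m/6}\rfloor$, so that $N=\Omega(\sqrt m)$. Otherwise take

$$\Lambda=\Big\lfloor\min\Big\{A,\log_2\frac m{3A}\Big\}\Big\rfloor,\qquad s=\lfloor\sqrt{A/\Lambda}\rfloor,$$

so that $N\ge\frac12\sqrt{A\Lambda}$. In both cases (6) holds and $N=\Omega(\kappa_{\rm top})$. ∎

### C.4 Proof of Theorem 5, part 3

Put

$$H=\Big\lfloor\frac{\log m}{20}\Big\rfloor,\qquad J=\Big\lfloor\min\Big\{\frac1{64\tau},\frac H4\Big\}\Big\rfloor,\qquad K=\lfloor H/J\rfloor\ge4 .$$

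A Hamming ball of radius less than $J/4$ in $[K]^J$ has at most $2^JK^{J/4}\le K^{3J/4}$ points. So we can greedily choose $N=\lfloor K^{J/4}\rfloor$ words $\omega^a$ at pairwise distance at least $J/4$.

Extend each word to length $2J$ by setting $\omega^a_{J+j}=K+1-\omega^a_j$. Then, for $b\ne a$, at least $J/4$ positions satisfy $\omega_j^b>\omega_j^a$.

For $j\in[2J]$, let

$$n_j^a=32N\cdot17^{(j-1)K+\omega_j^a-1},\qquad k_j^a=17n_j^a.$$

For large $m$ we have $32\cdot17^{2JK}\le\sqrt m$. This implies $N^2\le m$ and $k_j^a\le m$. Define $S_a=\{a\}$ and

$$y^a=\frac1{2J}\sum_j\mathbf 1_{[n_j^a]},\qquad\nu^a=\frac1{2J}\sum_j\mathbf u_{k_j^a},\qquad\alpha^a=\frac{\mathbf e_1+\nu^a}2,\qquad q^a=\frac{\mathbf e_a+\nu^a}2 .$$

The vectors $y^a$ and $\nu^a$ are nonincreasing, and both are constant on $[32N]$, where $y^a=1$. This gives (M1) and (M2).

For (M3), fix $j$ and use $\langle\mathbf u_k,\mathbf 1_{[n]}\rangle=\min\{1,n/k\}$ with $k=k_j^a$.

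- Each index $j'>j$ contributes $1$ for both $a$ and $b$.
- For $a$, the indices $j'\le j$ contribute at most $\sum_{i\ge1}17^{-i}=1/16$ in total.
- For $b$, the index $j$ contributes $1$ if $\omega_j^b>\omega_j^a$, and all contributions are nonnegative.

Summing over $j$ gives

$$\langle q^a,y^b-y^a\rangle\ge\frac1{8J^2}\Big(\frac J4-\frac{2J}{16}\Big)=\frac1{64J}\ge\tau .$$

Finally, we bound $N\ge K^{J/4}/2$. If $J=\lfloor H/4\rfloor$, then $J\log K=\Omega(\log m)$, and $\log m\ge\varepsilon^{-1}\log(1+\varepsilon\log m)$. Otherwise $J=\Theta(1/\varepsilon)$ and $K\ge\max\{4,\varepsilon\log m\}$. In both cases $J\log K=\Omega(\varepsilon^{-1}\log(1+\varepsilon\log m))$. ∎

### C.5 Proof of Theorem 5, parts 4 and 5

Both menus use one construction, with parameters $h\in(0,1]$ and an integer $k_0\ge1$. Let $J=\lceil8\log m\rceil$.

By Hoeffding's inequality, a Hamming ball of radius less than $J/4$ contains at most an $e^{-J/8}\le1/m$ fraction of $\{0,1\}^J$. So there are $m$ binary words at pairwise distance at least $J/4$. Appending to each word its complement gives sets $A_1,\dots,A_m\subseteq[2J]$ with $|A_a|=J$ and $|A_a\setminus A_b|\ge J/4$ for $b\ne a$.

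For $t\in[2J]$, put $b_t=\lceil hk_{t-1}\rceil$ and $k_t=k_{t-1}+2b_t$. Then

$$k_{2J}\le e^{4hJ}(k_0+4J).$$

Our parameters will ensure $k_{2J}\le m$. Call the interval $(k_{t-1},k_t]$ *cell* $t$. Define a nonincreasing vector $x^a\in[0,1]^m$ as follows.

- It equals $1$ on $[k_0]$ and $0$ beyond $k_{2J}$.
- If $t\notin A_a$, it equals $1-\frac{t-1}{2J}$ on the first half of cell $t$ and $1-\frac t{2J}$ on the second half.
- If $t\in A_a$, it equals the mean of these two values on all of cell $t$.

Let $\nu^a=\frac1J\sum_{t\in A_a}\mathbf u_{k_{t-1}+b_t}$. The sum of $x^a$ over a full cell does not depend on $a$. Hence, for $b\ne a$,

$$\langle\nu^a,x^b-x^a\rangle=\frac1J\sum_{t\in A_a\setminus A_b}\frac{b_t}{k_{t-1}+b_t}\cdot\frac1{4J}\ge\frac h{32J}. \tag{7}$$

After merging, two of the vectors $x^a$ differ in at most $4J$ coordinates, each by at most $1/(4J)$. So their distance is at most $1$.

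**Part 5.** Take $N=\lfloor m/100\rfloor$, $k_0=32N$ and $h=1/(8J)$. Then $k_{2J}\le m$ for large $m$. Put

$$S_a=\{a\},\qquad y^a=x^a,\qquad\alpha^a=\frac{\mathbf e_1+\nu^a}2,\qquad q^a=\frac{\mathbf e_a+\nu^a}2.$$

Conditions (M1) and (M2) hold as in Section C.4, and we have just checked (M4). By (7), the gap in (M3) is at least $1/(512J^2)$. This is at least $\tau$ when $\varepsilon\le c/\log^2m$. Lemma 5 gives $\kappa=\Omega(m)$.

**Part 4.** Take $N=\lfloor m/2\rfloor$, $k_0=\lceil\sqrt m\rceil$, $h=1/100$ and $\mu=h/(256J)$. Then $k_{2J}=O(m^{0.82})$, which is at most $m/2$ for large $m$. Also, $\mu\ge96\varepsilon$ when $\varepsilon\le c/\log m$.

Let $i_a=m+1-a$, $S_a=\{i_a\}$ and $\alpha^a=\mu\mathbf e_1+(1-\mu)\nu^a$. Obtain $y^a$ from $x^a$, and $q^a$ from $\alpha^a$, by swapping coordinates $1$ and $i_a$.

The same swap is applied to two nonincreasing vectors, so (M1) holds. For large $m$ we have $q^a(S_a)=\alpha_1^a\in[\mu,\mu+1/k_0]\subseteq[\mu,2\mu]$, and $q^a(S\setminus S_a)=0$. This gives (M2). The swap adds at most $2$ to squared distances between merged vectors, so (M4) holds.

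For $b\ne a$, the vector $y^b$ vanishes at $i_a$. So (7) gives

$$\langle q^a,y^b-y^a\rangle=\langle\alpha^a,x^b-x^a\rangle-\alpha_1^a\ge8\mu(1-\mu)-2\mu\ge2\mu\ge\tau .$$

This is (M3). Lemma 5 gives $\kappa=\Omega(N\mu^2)=\Omega(m/\log^2m)$, which completes the proof of Theorem 5. ∎
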